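\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\setlist{leftmargin=*,itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\disk}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Generalized Root Locus with Uniformly Random Starts and Goals: Asymptotic Path Length and an Exponential Law for the Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Generalized Root Locus (GRL) joins $N$ starts to $N$ goals by disjoint streamlines and chooses the assignment by itself. We ask which assignment it chooses when $N$ is large. Starts and goals are independent and uniform in a fixed planar workspace $P$ with polygonal or circular boundaries, the potential satisfies the Neumann condition exactly, and the reference is the assignment that minimizes the sum of squared distances. All limits hold in probability as $N\to\infty$, simultaneously for all admissible phases. We show that the total length of the GRL paths is asymptotic to $\sqrt{|P|N\log N/8}$, as is the straight-line length of the reference assignment. The two assignments nevertheless share only $o(N)$ pairs: in the limit, the displacement of a typical robot is its reference displacement multiplied by an independent exponential variable of mean one. It follows that the sum of squared distances is at least $2-o(1)$ times the minimum, whatever the phase.
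\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Frascarelli, Pallottino and Landi \cite{FPL} plan the motion of $N$ interchangeable robots by placing a pole of a meromorphic function at each start and a zero at each goal. For every admissible phase, the Generalized Root Locus (GRL) of this function consists of $N$ disjoint arcs that avoid the obstacles and pair the starts with the goals. No cost is minimized. To measure what is lost, they compare the total length $L$ of the arcs with the straight-line length $L_0$ of the assignment with the least sum of squared distances. On random instances with $N=5$ they find median ratios $L/L_0$ of $1.13$ and $1.15$. This suggests a question: for a large random swarm, what happens to this ratio, and how is the goal selected by the root locus related to the optimal one?

The optimal assignment of random points has been studied at length. In the plane its distances are of order $\sqrt{\log N/N}$ \cite{AKT}. The constant for the quadratic cost was predicted in \cite{CLPS}, proved in \cite{AST} and extended to Lipschitz domains in \cite{AGoT}; constants for the other exponents on the torus are obtained in \cite{AGGT}. In the semi-discrete problem the optimal displacement is close to the gradient of a \emph{smoothed} logarithmic potential \cite{AGlT}.

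The closest results on \emph{unsmoothed} gradient flows concern gravitational allocation \cite{NSV,CPPR}, which transports a uniform background onto point sinks. For uniform points on the sphere, Holden, Peres and Zhai \cite{HPZ} obtain from it matchings whose expected length has the optimal order. In their flow the divergence is constant, so the travel time is exactly exponential by Liouville's theorem. They also give a heuristic for the travel distance, based on thin strips that contain no sink.

These results do not determine the GRL assignment. Its field has zero divergence away from the starts and goals, so the Liouville argument gives no law for the travel time. Smoothing erases the assignment, because a goal captures only a strip of streamlines much thinner than the spacing between the points. Moreover, the phase is selected after the instance is seen. For independent uniform starts and goals and the exact obstacle potential, we obtain the following.
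\begin{itemize}
\item \emph{Length at every phase} (Proposition~\ref{prop:length} and Theorem~\ref{thm:main}, item~1). A deterministic inequality bounds the effect of the phase on the length. It yields $L/L_0\to1$ in probability, uniformly over the admissible phases, with an explicit constant for both lengths.
\item \emph{Exponential law for the assignment} (Theorem~\ref{thm:main}, item~2). After rescaling, the joint empirical law of the optimal and the GRL displacements converges to the law of $(G,TG)$, where $G$ is a complex Gaussian and $T$ is an independent exponential variable. The convergence is again uniform in the phase.
\item \emph{Comparison with the optimal assignment} (Corollary~\ref{cor:compare}). Only $o(N)$ robots receive their optimal goal, and the quadratic cost is at least $2-o(1)$ times the minimum. We do not prove a matching upper bound on this cost.
\end{itemize}

\section{Problem formulation and exact potential}\label{sec:problem}

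\subsection{Workspace and random instances}

\begin{assumption}\label{ass:model}
$P\subset\mathbb{C}$ is a fixed bounded domain of area one. Its boundary consists of $N_{\mathrm{obs}}$ disjoint simple closed curves, each a polygon or a circle. The starts $p_1,\dots,p_N$ and the goals $\zeta_1,\dots,\zeta_N$ are independent and uniform in $P$.
\end{assumption}

The assumption is in force throughout. For a workspace of area $|P|$, all lengths are multiplied by $\sqrt{|P|}$. We write $\omega$ for the configuration, $\Sigma$ for the set of its $2N$ points, $j$ for the imaginary unit and $\disk(z,t)$ for an open disk. Gradients are read as complex numbers. The positive constants $c,C$ depend only on $P$ and on fixed auxiliary functions. The number $N$ is large, and ``with high probability'' (w.h.p.) means with probability tending to one.

Let $f:P\to D$ be a conformal map onto a circular domain with boundary circles $C_m=\{|x-c_m|=r_m\}$, the outer boundary going to the outer circle $C_0$. Let $\delta(z)$ be the distance from $z$ to $\partial P$, and let $d(z)$ be the minimum of $1$ and the distances from $z$ to the vertices. By reflection, $f$ is conformal across $\partial P$ away from the vertices. Near a vertex with inner angle $\gamma\pi$, $|f'|$ is comparable to $d^{1/\gamma-1}$. Hence
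\begin{equation}\label{eq:fprime}
|f'(z)|\ge c\,d(z)^{C}.
\end{equation}

\subsection{Obstacle-compatible potential}

We use the exact solution of the boundary problem posed in \cite[Section~5.1]{FPL}. The potential $\Phi$ is harmonic in $P\setminus\Sigma$, behaves like $\log|z-p_i|$ at $p_i$ and like $-\log|z-\zeta_i|$ at $\zeta_i$, and has zero normal derivative on $\partial P$.

To construct it, let $y_m$ be the mirror image of $y\in\overline D$ in $C_m$, and consider
\[
\log|x-y|+\log\bigl|r_0^2-\overline{(y-c_0)}(x-c_0)\bigr|+\sum_{m\ge1}\log\frac{|x-y_m|}{|x-c_m|}.
\]
On $C_m$, $m\ge1$, the normal derivatives in $x$ of the first term and of the $m$-th summand cancel. On $C_0$ those of the first two terms add up to $1/r_0$. On each circle the remaining terms have zero flux and are smooth in $(x,y)$ for $y\in\overline D$. We remove their normal derivatives by subtracting a function that is harmonic in $x$ and smooth on $\overline D\times\overline D$, and we call the result $\mathcal N(x,y)$. Then
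\[
\Phi(z)=\sum_{i}\bigl[\mathcal N(f(z),f(p_i))-\mathcal N(f(z),f(\zeta_i))\bigr].
\]

The conjugate function $\Psi$ is defined modulo $2\pi$ and is constant on each boundary curve. We take $\Psi=0$ on the outer one, and put $\Omega=\Phi+j\Psi$ and $R=e^{-\Omega}$. Read in $D$, the function $R$ extends meromorphically across $\partial D$ by reflection. With $K_D=2\partial_x\mathcal N$ and $K(z,w)=f'(z)K_D(f(z),f(w))$, we have
\begin{equation}\label{eq:Omega}
\Omega'(z)=\sum_i\bigl[K(z,p_i)-K(z,\zeta_i)\bigr].
\end{equation}

\begin{lemma}[Kernel]\label{lem:kernel}\leavevmode
\begin{enumerate}
\item $H(z,w):=K(z,w)-1/(z-w)$ is holomorphic in $z$, and $\|H(\cdot,w)\|^2_{L^2(P)}\le C\log(C/\delta(w))$.
\item There is a finite family $\mathcal Q$ of disks in $P$ with the following property. For each $z\in P$ there is $Q\in\mathcal Q$ such that $\{w\in Q:|K(z,w)-b|\le t|f'(z)|\}$ has area at most $Ct$, for all $b\in\mathbb{C}$ and $t>0$.
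\end{enumerate}
\end{lemma}
\begin{proof}
By construction,
\begin{equation}\label{eq:KD}
K_D(x,y)=\frac1{x-y}+\sum_{m\ge0}\frac1{x-y_m}+O(1).
\end{equation}
Since $|x-y_m|\ge c|x-y|$, this gives $|K_D|\le C/|x-y|$. Let $\delta=\delta(w)$. By Koebe's theorem and \eqref{eq:fprime}, $f(\disk(w,\delta/2))$ contains $\disk(f(w),c\delta^C)$. Changing variables, the integral of $|K(\cdot,w)|^2$ over $P\setminus\disk(w,\delta/2)$ is at most $C\log(C/\delta)$, and the same follows for $H$. The circular means of $|H(\cdot,w)|^2$ about $w$ are nondecreasing. So its integral over $\disk(w,\delta/2)$ is at most its integral over $\disk(w,\delta)\setminus\disk(w,\delta/2)$. This proves item~1.

For $x\in\overline D$, \eqref{eq:KD} is unbounded as $y\to x$ in $D$, the approach being tangential if $x\in\partial D$. Thus $w\mapsto K_D(x,f(w))$ is not constant. On some small closed disk in $P$ that avoids its singularity, a directional derivative of its real or imaginary part is bounded below by a positive constant. The same disk serves for all nearby $x$. Compactness of $\overline D$ and Fubini's theorem give item~2.
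\end{proof}

\subsection{Branches and reference assignment}

For a phase $\theta$ modulo $2\pi$, $\mathrm{GRL}(\theta)$ is the set $\{z\in P\setminus\Sigma:\Psi(z)\equiv\theta+\pi\}$. The phase is \emph{admissible} if $\theta+\pi$ is neither a boundary value of $\Psi$ nor its value at a zero of $\Omega'$. This excludes finitely many phases. By \cite[Theorem~1]{FPL}, for admissible $\theta$ the set $\mathrm{GRL}(\theta)$ is the union of $N$ disjoint arcs $B_i(\theta)$. Each is a trajectory of $\nabla\Phi$ from $p_i$ to $\zeta_{\sigma_\theta(i)}$, and $\sigma_\theta$ is a permutation. The arc $B_i(\theta)$ leaves $p_i$ at the angle $\pi+\theta+\arg\operatorname{Res}_{p_i}R$.

Let $\ell_i(\theta)$ be the length of $B_i(\theta)$ in $P$, and let $\sigma^\ast$ minimize $\sum_i|\zeta_{\sigma(i)}-p_i|^2$. Put
\[
X_i(\theta):=\zeta_{\sigma_\theta(i)}-p_i,\qquad X_i^\ast:=\zeta_{\sigma^\ast(i)}-p_i,\qquad L(\theta):=\sum_i\ell_i(\theta),\qquad L_0:=\sum_i|X_i^\ast|.
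\]
The only result on optimal matching that we use is \cite[Corollary~1.3]{AGoT}. For independent uniform points in a bounded connected Lipschitz domain of area one, it states that
\begin{equation}\label{eq:AGT}
\E\sum_i|X_i^\ast|^2=(1+o(1))N\lambda^2,\qquad \lambda:=\sqrt{\frac{\log N}{2\pi N}}.
\end{equation}
Throughout, $G$ has density $e^{-|z|^2}/\pi$ on $\mathbb{C}$, and $T$ is independent of $G$ with $\Pp(T>t)=e^{-t}$. Note that $N\lambda\,\E|G|=\sqrt{N\log N/8}$.

\section{Switching phases and drift}\label{sec:drift}

\subsection{Switching phases and tubes}

For every $\theta$, admissible or not, exactly one trajectory leaves $p_i$ with $\Psi\equiv\theta+\pi$. We still call it the branch $B_i(\theta)$. Let $\Theta_i$ be the set of \emph{switching phases} of robot $i$, for which this branch does not end at a goal. Let $d_{2\pi}$ be the distance modulo $2\pi$.

\begin{lemma}[Tubes]\label{lem:tubes}
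The function $\Omega'$ has at most $CN$ zeros in $\overline P$ minus the vertices, counted with multiplicity, and $\sum_i\#\Theta_i\le CN$. Suppose that $0<\eta<\pi$ and $d_{2\pi}(\theta,\Theta_i)>\eta$. Then the branches $B_i(\theta')$, $|\theta'-\theta|\le\eta$, end at the same goal, and a determination of $\Omega$ maps their union conformally onto the strip $|\Im\xi-\theta-\pi|\le\eta$. The closure of this union, called the \emph{tube of width $\eta$}, has diameter at most $\ell_i(\theta-\eta)+\ell_i(\theta+\eta)$.
\end{lemma}
\begin{proof}
We first work in $D$. The differential $d\Omega$ is real along $\partial D$, so it extends to the Schottky double of $D$, which has genus $N_{\mathrm{obs}}-1$. There it has $4N$ simple poles, hence $4N+2N_{\mathrm{obs}}-4$ zeros.

A branch is the lift by $R$ of a ray from $\infty$ to $0$. It cannot reach $\partial D$ at a noncritical point of $R$, because near such a point the level set of $\Psi$ is the boundary arc itself. It therefore ends at a goal or at a critical point in $\overline D$. At a zero of $d\Omega$ of order $k$, at most $k+1\le2k$ trajectories end. This proves the two counts.

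If a branch ends at a goal, then $R$ is locally invertible along its closure, as a map to the sphere. Nearby rays thus lift to nearby arcs with the same ends. By connectedness of the phase interval, these lifts form a holomorphic inverse of $\Omega$ on the strip, which tends to $p_i$ and to one goal at the two ends. The boundary of the tube is formed by the two extreme branches and their end points, which gives the bound on the diameter.
\end{proof}

\subsection{The drift field}

All small scales will be expressed through
\begin{equation}\label{eq:scales}
h:=N^{-1/2},\qquad \eps:=(\log N)^{-1/16},\qquad a:=\eps^4h,\qquad \rho:=\eps h,\qquad r:=\eps^{-16}h.
\end{equation}
Thus $\lambda=\eps^{-8}h/\sqrt{2\pi}$. Fix a smooth radial function $l$ equal to $\log|z|$ for $|z|\ge1$. Let $l_t(z)=\log t+l(z/t)$ and $l_0(z)=\log|z|$, so that $|\nabla^kl_t|\le C(|z|+t)^{-k}$ for $k=1,2,3$. Define
\[
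u_t(z):=\frac1{2\pi N}\sum_i\bigl[l_t(z-p_i)-l_t(z-\zeta_i)\bigr],\qquad V_t:=\nabla u_t,\qquad V:=V_r,\qquad v:=\frac{\nabla\Phi}{2\pi N}.
\]
The robots follow $v$, and we call $V$ the \emph{drift}. Moving one point of $\Sigma$ changes $V$ by at most $C\eps^{16}h$.

By \eqref{eq:Omega}, $v=V_0+\overline{\mathcal H}$, where $\mathcal H=(2\pi N)^{-1}\sum_i[H(\cdot,p_i)-H(\cdot,\zeta_i)]$ is a sum of independent centered terms. Lemma~\ref{lem:kernel} and the mean value inequality give
\begin{equation}\label{eq:H}
\E\|\mathcal H\|_{L^2(P)}^2\le Ch^2,\qquad |H(z,w)|\le C\eps^{-2}\quad\text{if }\delta(z),\delta(w)\ge\eps/2.
\end{equation}
The next lemma adapts the smoothing and stability arguments of \cite{AST,AGlT} to our setting.

\begin{lemma}[Drift]\label{lem:drift}\leavevmode
\begin{enumerate}
\item With probability at least $1-N^{-3}$, $|\nabla V|\le C\eps^8$ on the convex hull of $P$.
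\item $\E\int_P|v-V|\,dA=o(\lambda)$.
\item If $\varphi$ is continuous with at most linear growth, then $\int_P\varphi(V/\lambda)\,dA$ and $N^{-1}\sum_i\varphi(V(p_i)/\lambda)$ converge in $L^1$ to $\E\varphi(G)$. The same holds with goals in place of starts.
\item $\E\sum_i|X_i^\ast-V(p_i)|^2=o(N\lambda^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each entry of $\nabla V(z)$ is a sum of independent centered terms bounded by $C\eps^{32}$, with total variance at most $C\eps^{32}$. By Bernstein's inequality its modulus exceeds $M\eps^8$ with probability at most $2N^{-cM^2}$, for fixed $M$ and large $N$. Since $|\nabla^2V|\le CN^{3/2}$, a union bound over a grid of mesh $N^{-2}$ proves item~1.

For every $z$ we have $\E|V_0-V_h|\le Ch$ and $\E|V_h-V|^2\le Ch^2\log(1/\eps)$. With \eqref{eq:H}, this proves item~2.

For fixed $z\in P$,
\[
\int_P\nabla l_r(z-w)\otimes\nabla l_r(z-w)\,dA(w)=\pi\log(1/r)\,I+O(1).
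\]
The mixed integral for two distinct points $z,z'$ is $O(1)$, as is $\int_P\nabla l_r(z-w)\,dA(w)$. The summands of $V/\lambda$ are uniformly $o(1)$. By the central limit theorem, $(V(z),V(z'))/\lambda$ converges in law to two independent copies of $G$. Enlarging the domain of integration to a disk about $z$ also gives
\begin{equation}\label{eq:var}
\sup_{z\in P}\E|V(z)|^2\le(1+o(1))\lambda^2.
\end{equation}
Both facts hold at $z=p_1$, $z'=p_2$ as well, since deleting the first two summands changes $V$ by $o(\lambda)$. For bounded $\varphi$, item~3 follows by computing the mean and the variance. The bound \eqref{eq:var} extends it to linear growth.

For item~4 let $W=\sum_i[u_r(\zeta_i)-u_r(p_i)]$. Then
\[
\E W=\frac{\E\,l_r(p_1-\zeta_1)-l_r(0)}{\pi}=(1+o(1))N\lambda^2.
\]
Reordering the goals by $\sigma^\ast$ and using Taylor's formula,
\[
\Bigl|W-\sum_iV(p_i)\cdot X_i^\ast\Bigr|\le\sup_{\operatorname{conv}P}|\nabla V|\,\sum_i|X_i^\ast|^2 .
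\]
The right side is always at most $CN^2$, so its mean is $o(N\lambda^2)$ by item~1 and \eqref{eq:AGT}. Now expand the square in item~4 and use \eqref{eq:AGT} and \eqref{eq:var}.
\end{proof}

\section{Path length at every phase}\label{sec:length}

By the coarea formula for $\Psi$, the average of $L(\theta)$ over the phases is
\[
\overline L:=\frac1{2\pi}\int_P|\Omega'|\,dA=N\int_P|v|\,dA.
\]
Lemma~\ref{lem:drift} therefore gives
\begin{equation}\label{eq:means}
\frac{\overline L}{N\lambda}\to\E|G|,\qquad \frac{L_0}{N\lambda}\to\E|G|\qquad\text{in }L^1.
\end{equation}
To pass from the average to a given phase, we write the length as an area integral. Fryntov and Nazarov use this device for lemniscates \cite{FN}.

\begin{proposition}[Effect of the phase on the length]\label{prop:length}
For every configuration of distinct points and every admissible $\theta$,
\[
|L(\theta)-\overline L|\le\frac12\int_P\Bigl|\frac{\Omega''}{\Omega'}\Bigr|\,dA+\frac12\operatorname{length}(\partial P).
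\]
\end{proposition}
\begin{proof}
Off $\mathrm{GRL}(\theta)$, let $s\in(-\frac12,\frac12)$ be the representative of $(\Psi-\theta)/2\pi$ modulo $1$. Let $\nu=\nabla\Psi/|\nabla\Psi|$. Then $\nabla s\cdot\nu=|\Omega'|/2\pi$ and $|\operatorname{div}\nu|\le|\nabla\arg\Omega'|=|\Omega''/\Omega'|$.

Apply the divergence theorem to $s\nu$ on $P\setminus\mathrm{GRL}(\theta)$, after removing small disks around $\Sigma$, the vertices and the zeros of $\Omega'$. Their boundaries do not contribute in the limit, since $|s\nu|\le\frac12$. On one side of a branch, $s=\frac12$ and the outer normal is $\nu$. On the other, $s=-\frac12$ and the outer normal is $-\nu$. Hence
\[
\overline L+\int_Ps\operatorname{div}\nu\,dA=L(\theta)+\int_{\partial P}s\,\nu\cdot n\,|dz| ,
\]
with $n$ the outer normal of $P$, and the bound follows.
\end{proof}

\begin{proposition}\label{prop:curvature}
$(N\lambda)^{-1}\int_P|\Omega''/\Omega'|\,dA\to0$ in probability.
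\end{proposition}
\begin{proof}
Let $U=\log(|v|/\lambda)$, so that $|\nabla U|=|\Omega''/\Omega'|$. Let $Z$ list the zeros and poles of $\Omega'$ in $\overline P$ minus the vertices, with multiplicity. By Lemma~\ref{lem:tubes}, $\#Z\le CN$.

Fix $\eta\in(0,1)$ and put $t=t(z)=\min\{\eta\lambda,c\,d(z)\}$. For small $c$, the disk $\disk(z,3t)$ meets at most one side or circle of $\partial P$, and $\Omega'$ extends by reflection to a neighbourhood of $\overline{\disk(z,t)}$. The reflection changes $U$ by $O(1)$, and it at most doubles the distance from an exterior point to $z$. Let $\phi_t$ be the Laplacian of $l_t/2\pi$, a radial mollifier supported in $\overline{\disk(0,t)}$. Convolution with $\phi_t$ preserves harmonic functions and sends $l_0$ to $l_t$. Thus $\nabla(U-U*\phi_t)(z)$ is a sum of terms $\pm\nabla(l_0-l_t)(z-\xi)$ over the zeros and poles $\xi\in\disk(z,t)$, and
\[
|\nabla U(z)|\le \frac C{t^{3}}\int_{P\cap\disk(z,2t)}(1+|U|)\,dA+\sum_{\xi\in Z\cap\disk(z,2t)}\frac C{|z-\xi|}.
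\]
The function $t(\cdot)$ is comparable to $t(z)$ on $\disk(z,2t)$. Integrating in $z$ gives
\begin{equation}\label{eq:interp}
\int_P|\nabla U|\,dA\le C\int_P(1+|U|)\Bigl(\frac1{\eta\lambda}+\frac1d\Bigr)dA+C\eta N\lambda .
\end{equation}

Let $\mathcal E$ be the event that every disk of $\mathcal Q$ contains a start; it holds w.h.p. Conditioning on all points but $p_i$, summing over $i$ and using Lemma~\ref{lem:kernel}, we get
\[
\Pp\bigl(\mathcal E,\ |\Omega'(z)|\le s|f'(z)|\bigr)\le CNs\qquad(z\in P,\ s>0).
\]
With \eqref{eq:fprime}, the negative part of $U\mathbf 1_{\mathcal E}$ therefore has norm at most $C\log N$ in $L^3(\Pp\otimes dA)$. The positive part is bounded in $L^3$, because $\E\int_P|v|\,dA=O(\lambda)$. By Lemma~\ref{lem:drift}, $U$ converges in law to $\log|G|$ under $\Pp\otimes dA$. Hence $U\mathbf 1_{\mathcal E}/\log N$ tends to zero in measure, and then in $L^1$.

Since $1/d\in L^{3/2}(P)$, \eqref{eq:interp} and H\"older's inequality give
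\[
\E\Bigl[\mathbf 1_{\mathcal E}\int_P|\nabla U|\,dA\Bigr]\le\frac{o(\log N)}{\eta\lambda}+C\log N+C\eta N\lambda .
\]
As $\log N=2\pi N\lambda^2$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{Capture by a goal}\label{sec:capture}

A sink in a uniform stream absorbs the streamlines inside a Rankine half-body \cite{MT}. For a goal in the stream $V$, its upstream width is $1/(N|V|)$. The same local picture underlies the pairing of zeros and critical points of random polynomials \cite{Hanin,OW}. It suggests that a robot meets goals at rate $1/|V|$ per unit length, in the spirit of the strip heuristic of \cite{HPZ}. The difficulty is that the path depends on every goal, including those ahead of it. We show that the goal which captures a robot lies in a corridor of this width that is determined without that goal.

From now on, inside probabilities and expectations, $\theta$ is uniform and independent of $\omega$. Tubes are those of robot $1$, centered at $\theta$. By symmetry, \eqref{eq:means} and Lemma~\ref{lem:tubes},
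\begin{equation}\label{eq:basic}
\E\,\ell_1(\theta)=(1+o(1))\lambda\,\E|G|,\qquad \Pp\bigl(d_{2\pi}(\theta,\Theta_1)\in[\eta,\eta+\eta']\bigr)\le C\eta'
\end{equation}
for all $\eta,\eta'\ge0$. Call a tube \emph{short} if its diameter is at most $\eps^{-12}h$. By Markov's inequality,
\begin{equation}\label{eq:short}
\Pp(\text{the tube of width $\eta$ exists and is not short})\le C\eps^4 .
\end{equation}

\subsection{Regular goals}

\begin{definition}[Regular goal]\label{def:regular}
Let $\mathcal W$ be the closed disk of radius $\eps^{-12}h$ about a goal $w$. The goal is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $\delta(w)\ge\eps$, $|V(w)|\ge\eps^{-7}h$, and $|V-V(w)|\le\eps^{-5}h$ on $\mathcal W$;
\item $\Sigma\cap\disk(w,2\rho)=\{w\}$, and $\disk(z,2\rho)$ contains at most $14$ points of $\Sigma$ for every $z\in\mathcal W$;
\item $|v(z)-V(w)|\le\frac\eps2|V(w)|$ for every $z\in\mathcal W$ at distance at least $a$ from $\Sigma$.
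\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The goal $w=\zeta_1$ is regular w.h.p.
\end{lemma}
\begin{proof}
(R1) follows from items~1 and~3 of Lemma~\ref{lem:drift}. The first part of (R2) fails with probability $O(\eps^2)$. If the second fails, $14$ points other than $w$ lie within $4\rho$ of each other and within $2\rho$ of $\mathcal W$. This has probability at most $C\eps^{-24}(\eps^2)^{13}=C\eps^2$.

At the points considered in (R3), $v=V+(V_a-V)+\overline{\mathcal H}$. By \eqref{eq:H} and the mean value inequality, w.h.p. $|\mathcal H|\le\eps^{-2}h$ on $\mathcal W$. Condition on $(p_1,\zeta_1)$, whose contribution to $V_a-V$ is at most $C\eps^{-4}h$. The other summands are independent, centered and obey the same bound, and their total variance is at most $Ch^2\log(1/\eps)$. Bernstein's inequality gives, at each point,
\[
\Pp\bigl(|V_a-V|>\eps^{-5}h\mid p_1,\zeta_1\bigr)\le Ce^{-c/\eps}.
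\]
On $\mathcal W$, only the points of $\Sigma\cap\disk(w,2r)$ contribute to $V_a-V$, and w.h.p. there are at most $\eps^{-33}$ of them. Then $V_a-V$ is $C\eps^{-41}$-Lipschitz on $\mathcal W$. A grid of mesh $\eps^{41}h$ in $\mathcal W$ has $O(\eps^{-106})$ points, so w.h.p. $|V_a-V|\le2\eps^{-5}h$ on all of $\mathcal W$. With (R1), this proves (R3).
\end{proof}

For a regular goal $w$, let $\alpha(z)$ be the principal argument of $(w-z)/V(w)$. It vanishes on the ray upstream of $w$.

\begin{lemma}[Upstream cone]\label{lem:cone}
Let a branch end at a regular goal $w$ and lie in $\mathcal W$. Then $|\alpha(z)|\le2\eps$ at every point of its closure with $|z-w|\ge\rho$.
\end{lemma}
\begin{proof}
Choose coordinates with $w=0$ and $V(w)<0$, and follow the branch backwards from $w$. By (R3), the linear functions $n_\pm(z)=\pm\Im z-\eps\Re z$ have negative derivative along it outside the disks $\disk(\xi,a)$, $\xi\in\Sigma$.

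Consider a subarc from $z'$ to $z'+b$ contained in $\overline{\disk(z',\rho)}$. Any level of $n_\pm$ above $n_\pm(z')$ that the subarc reaches is first reached inside one of these disks. By (R2), at most $14$ disks are involved. Hence $n_\pm(b)\le30a$, that is,
\begin{equation}\label{eq:step}
|\Im b|\le\eps\Re b+30\eps^3\rho .
\end{equation}
In particular $\Re b\ge-30\eps^2\rho$, and $\Re b\ge\rho/2$ if $|b|=\rho$.

Cut the arc from $0$ to $z$ each time it first reaches distance $\rho$ from the previous cut. This writes $z$ as a sum of $k\ge1$ increments of modulus $\rho$ and one last, shorter increment. Therefore $\Re z\ge k\rho/3$, and summing \eqref{eq:step} gives $|\Im z|\le\eps\Re z+60k\eps^3\rho\le2\eps\Re z$.
\end{proof}

\subsection{Moving the goal that is reached}

Given $\omega$ and an angle $\beta$, let $B$ be the closure of the branch leaving $p_1$ at that angle. Put
\[
\tau(z):=\Re\frac{z-p_1}{V(p_1)},\qquad T_N:=\max_B\tau .
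\]
For $0\le t\le T_N$, let $z(t)$ be the first point of $B$ with $\tau=t$. The \emph{corridor} of $(\omega,\beta)$ is
\[
\mathcal C_\eta:=\Bigl\{w\in\mathbb{C}:\ 0\le\tau(w)\le T_N,\ \ |w-z(\tau(w))|\le\frac{1+\eta}{2N|V(p_1)|}\Bigr\}.
\]
If $V(p_1)=0$, set $\tau=0$, $T_N=0$ and $\mathcal C_\eta=\emptyset$. By Fubini's theorem, for $\chi\ge0$,
\begin{equation}\label{eq:area}
\int_{\mathcal C_\eta}\chi(\tau(w))\,dA(w)=\frac{1+\eta}N\int_0^{T_N}\chi(t)\,dt .
\end{equation}
Objects attached to a modified configuration $\widetilde\omega$ carry a tilde.

\begin{proposition}[Capture]\label{prop:capture}
Fix $\eta\in(0,1)$ and let $N$ be large. Suppose that the tube $S$ of width $\eta$ exists, is short and ends at a regular goal $w$. Let $\widetilde\omega$ be obtained by moving $w$ to a point $w'\notin\Sigma$ with $\delta(w')\ge\eps$ and $|w'-w|\ge\eps$. Let $\widetilde B$ be the branch of $\widetilde\omega$ that leaves $p_1$ at the same angle $\beta$ as $B_1(\theta)$, and suppose that it ends at a goal. Then $w$ lies in the corridor $\widetilde{\mathcal C}_\eta$ of $(\widetilde\omega,\beta)$.
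\end{proposition}
\begin{proof}
\emph{Step 1 (the new branch follows the tube).} By \eqref{eq:Omega} and \eqref{eq:H}, on $\mathcal W$,
\begin{equation}\label{eq:diff}
\widetilde\Omega'-\Omega'=\frac1{z-w}+O(\eps^{-2}),\qquad \widetilde\Psi-\Psi\equiv\alpha+\mathrm{const}+O(\eps),
\end{equation}
and the last error term is single valued. Along $\widetilde B$ the function $\widetilde\Psi$ is constant, and $\Psi\to\theta+\pi$ at $p_1$. So $\widetilde B$ starts in the interior of $S$. We have $S\subset\mathcal W$, and $|p_1-w|\ge2\rho$ by (R2). As long as $\widetilde B$ stays in $S\setminus\disk(w,\rho)$, Lemma~\ref{lem:cone} gives
\[
\Psi(z)-\theta-\pi\equiv\alpha(p_1)-\alpha(z)+O(\eps)=O(\eps).
\]
On this stretch $\widetilde B$ cannot meet the extreme branches of $S$, where the left side is $\pm\eta$. Since $S$ contains no goal of $\widetilde\omega$, the branch $\widetilde B$ stays in $S$ until it first meets the circle $|z-w|=\rho$, at a point $z_1$.

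\emph{Step 2 (the field near $w$).} The field $\widetilde v$ is antiholomorphic on $\overline{\disk(w,\rho)}$. Applying (R3) and \eqref{eq:diff} on the boundary circle, and then the maximum principle, we obtain in the whole disk
\begin{equation}\label{eq:local}
\widetilde v=V(w)(1+O(\eps)),\qquad v=V(w)(1+O(\eps))-\frac{z-w}{2\pi N|z-w|^2}.
\end{equation}

\emph{Step 3 (the flux between $z_1$ and $w$).} The point $z_1$ lies on a branch $B'$ of the tube. After $z_1$, this branch stays in the disk, because $v$ points strictly inwards at every point of $S$ on the circle, by Lemma~\ref{lem:cone} and (R3). Continue $\alpha$ along $B'$ from $z_1$, where $|\alpha|\le2\eps$. The radial term in \eqref{eq:local} does not affect $\alpha$, so along $\dot z=v$,
\[
|z-w|\,\dot\alpha=|V(w)|\bigl(\sin\alpha+O(\eps)\bigr).
\]
For a suitable $C$, this is negative at $\alpha=\pi+C\eps$ and positive at $\alpha=-\pi-C\eps$. Hence $|\alpha|\le\pi+C\eps$ all the way to $w$. Since $\Psi$ is constant on $B'$, \eqref{eq:diff} gives
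\begin{equation}\label{eq:flux}
|\widetilde\Psi(w)-\widetilde\Psi(z_1)|\le\pi+O(\eps)
\end{equation}
for a single-valued determination of $\widetilde\Psi$ in the disk.

\emph{Step 4 (the distance from $w$).} By (R1), $\widetilde V(p_1)=V(w)(1+O(\eps))$. Up to $z_1$ the branch $\widetilde B$ lies in the cone $|\alpha|\le2\eps$, where $\widetilde\tau<\widetilde\tau(w)$. In particular $\widetilde\tau(w)>0$. By \eqref{eq:local}, after $z_1$ its direction is within $O(\eps)$ of that of $w-z_1$. It therefore stays in the disk until it first meets the line $\widetilde\tau=\widetilde\tau(w)$, at a point $z_2$. The segment $[w,z_2]$ is orthogonal to $\widetilde V(p_1)$, so the Cauchy--Riemann relations and \eqref{eq:local} give
\[
|\widetilde\Psi(w)-\widetilde\Psi(z_2)|=2\pi N\,|\widetilde V(p_1)|\,|w-z_2|\,(1+O(\eps)).
\]
As $\widetilde\Psi(z_2)=\widetilde\Psi(z_1)$, \eqref{eq:flux} shows that $w\in\widetilde{\mathcal C}_\eta$.
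\end{proof}

\subsection{Moving distant goals}

A distant goal acts on a robot essentially by shifting its phase. We need this for two kinds of \emph{observables},
\begin{equation}\label{eq:obs}
F_i(\theta)=\varphi\Bigl(\frac{V(p_i)}\lambda,\frac{X_i(\theta)}\lambda\Bigr)\qquad\text{and}\qquad F_i(\theta)=\mathbf 1\{d_{2\pi}(\theta,\Theta_i)\le\eta\},
\end{equation}
where $\varphi:\mathbb{C}^2\to[-1,1]$ is Lipschitz and $\eta\in(0,1)$.

\begin{lemma}[Phase shift]\label{lem:shift}
Fix $k\ge1$. Let $\widetilde\omega$ be obtained by replacing $\zeta_1,\dots,\zeta_k$ with independent uniform points, and let $A=\widetilde\Psi-\Psi$. For both kinds of observables,
\[
\E\bigl|F_1(\theta)-\widetilde F_1(\theta+A(p_1))\bigr|\to0 .
\]
\end{lemma}
\begin{proof}
For the first kind put $\eta=0$. Fix $\eta'\in(0,1)$ and suppose that $d_{2\pi}(\theta,\Theta_1)>\eta$. By \eqref{eq:basic} and \eqref{eq:short}, outside an event of probability $C\eta'+o(1)$ the tube of width $\eta+\eta'$ exists and is short. We may also assume that $p_1$ and the $2k$ old and new goals are at distance at least $\eps$ from each other and from $\partial P$.

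By \eqref{eq:H}, $\widetilde\Omega-\Omega$ is then holomorphic near the tube, with oscillation $o(1)$ on it. In the strip coordinate $\xi=\Omega$ of Lemma~\ref{lem:tubes},
\[
\widetilde\Omega=\xi+\xi_0+q(\xi),\qquad \Im\xi_0\equiv A(p_1),\qquad \sup|q|=o(1).
\]
Let $|\theta'-\theta|\le\eta$. The branch $\widetilde B_1(\theta'+A(p_1))$ starts in the tube and satisfies $\Im\xi=\theta'+\pi-\Im q$. So it stays at distance at least $\eta'/2$ from the edges of the strip. There $|q'|<1$ by Cauchy's estimate, and the branch meets no critical point. It thus ends at the only goal of the tube.

Since $\widetilde V-V=o(\lambda)$ and $\eta'$ is arbitrary, this proves the claim for the first kind. For the second kind it shows that $\Pp(F_1(\theta)=0,\ \widetilde F_1(\theta+A(p_1))=1)\to0$. The opposite discrepancy has the same probability, because $(\omega,\widetilde\omega,\theta)$ and $(\widetilde\omega,\omega,\theta+A(p_1))$ have the same law.
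\end{proof}

\section{Limit law of the GRL assignment}\label{sec:main}

\begin{theorem}[Length and assignment for a random swarm]\label{thm:main}
Let Assumption~\ref{ass:model} hold and let the paths be generated by the exact potential \eqref{eq:Omega}. As $N\to\infty$, the following limits hold in probability, the suprema being over all admissible phases.
\begin{enumerate}
\item \emph{(Total length.)} $L_0/\sqrt{N\log N/8}\to1$ and $\sup_\theta|L(\theta)/L_0-1|\to0$.
\item \emph{(Exponential law.)} For every bounded Borel function $\varphi:\mathbb{C}^2\to\mathbb{R}$ that is almost surely continuous at $(G,TG)$,
\[
\sup_\theta\Bigl|\frac1N\sum_{i=1}^N\varphi\Bigl(\frac{X_i^\ast}\lambda,\frac{X_i(\theta)}\lambda\Bigr)-\E\varphi(G,TG)\Bigr|\to0 .
\]
\item \emph{(Straightness.)} $\sup_\theta L_0^{-1}\sum_i\bigl(\ell_i(\theta)-|X_i(\theta)|\bigr)\to0$.
\end{enumerate}
\end{theorem}

\emph{Strategy of the proof.} Resampling the goal that is reached shows that the capture rate is at most one (Step~1). The mean length is already known, and it forces the rate to be exactly one (Step~2). This gives the law averaged over the phases. Resampling distant goals shifts the phases of different robots by different amounts, which removes the average (Step~3). The count of switching phases then extends the result from most phases to all of them (Step~4).

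\begin{proof}
Item~1 follows from \eqref{eq:means} and Propositions~\ref{prop:length} and~\ref{prop:curvature}.

For item~2, take an observable of the first kind in \eqref{eq:obs}. Let $\overline F=N^{-1}\sum_iF_i$, and let $Y=Y(\omega)$ be the average of $\overline F$ over the phases. The departure angle $\beta$ of $B_1(\theta)$ is uniform and independent of $\omega$. Let $T_N$ be attached to $(\omega,\beta)$, and put $G_N=V(p_1)/\lambda$. Since
\begin{equation}\label{eq:TG}
T_N|G_N|\le\ell_1(\theta)/\lambda
\end{equation}
and $G_N\to G$ in law, the triples $(Y,G_N,T_N)$ are tight. Pass to a subsequence along which they converge in law to $(Y_\ast,G,T_\ast)$. The variable $Y$ is symmetric in the starts, and the empirical law of the $V(p_i)/\lambda$ has a deterministic limit by Lemma~\ref{lem:drift}. Hence $Y_\ast$ and $G$ are independent.

\emph{Step 1 (capture rate).} This step is a fixed-$N$ version of an argument with the Mecke formula \cite{LP}. Let $\zeta'$ be a new independent uniform point, and let $\omega^m$ be $\omega$ with $\zeta_m$ replaced by $\zeta'$. A superscript $m$ marks the objects attached to $(\omega^m,\beta)$. Put $J=\sigma_\theta(1)$. The starts are exchangeable and $\sigma_\theta$ is a bijection. Averaging over the robots, and using Lemmas~\ref{lem:regular} and~\ref{lem:shift}, gives
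\[
\Pp(\zeta_J\text{ is not regular})=\Pp(\zeta_1\text{ is not regular})\to0,\qquad \E|Y^J-Y|=\E|Y^1-Y|\to0 .
\]
With \eqref{eq:basic} and \eqref{eq:short}, the hypotheses of Proposition~\ref{prop:capture} hold for $w=\zeta_J$ and $w'=\zeta'$ with probability at least $1-C\eta-o(1)$. On that event $\zeta_J\in\mathcal C_\eta^J$. Moreover, by Lemma~\ref{lem:cone} and (R1), the ratio $X_1(\theta)/V(p_1)$ has argument $O(\eps)$, and $\tau(\zeta_J)\le T_N\le\tau(\zeta_J)+O(\eps)$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:aligned}
X_1(\theta)/\lambda-T_NG_N\to0,\qquad \tau^J(\zeta_J)-T_N\to0,\qquad G_N^J-G_N\to0
\end{equation}
in probability.

Let $g\ge0$ be bounded and Lipschitz on $\mathbb{R}\times\mathbb{C}$, and let $\chi\ge0$ be Lipschitz with compact support in $[0,\infty)$. Bounding the term $m=J$ by the sum over all $m$, we get
\[
\E\bigl[g(Y,G_N)\chi(T_N)\bigr]\le\sum_{m=1}^N\E\bigl[g(Y^m,G_N^m)\,\chi(\tau^m(\zeta_m))\,\mathbf 1\{\zeta_m\in\mathcal C^m_\eta\}\bigr]+C\eta+o(1).
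\]
The point $\zeta_m$ is uniform and independent of $(\omega^m,\beta)$, and this pair has the law of $(\omega,\beta)$. By \eqref{eq:area}, the sum is at most $(1+\eta)\,\E[g(Y,G_N)\int_0^{T_N}\chi]$. Letting $N\to\infty$ and then $\eta\to0$,
\begin{equation}\label{eq:hazard}
\E\bigl[g(Y_\ast,G)\chi(T_\ast)\bigr]\le\E\Bigl[g(Y_\ast,G)\int_0^{T_\ast}\chi(t)\,dt\Bigr].
\end{equation}

\emph{Step 2 (equality).} By monotone convergence, \eqref{eq:hazard} holds for $\chi(t)=e^t\mathbf 1_{[0,s)}(t)$. It then reduces to $\E g\le e^s\,\E[g\mathbf 1\{T_\ast\ge s\}]$. Since $g$ is arbitrary,
\begin{equation}\label{eq:survival}
\Pp(T_\ast\ge s\mid Y_\ast,G)\ge e^{-s}\qquad(s>0).
\end{equation}
On the other hand, \eqref{eq:TG}, \eqref{eq:basic} and Fatou's lemma give
\[
\int_0^\infty\E\bigl[|G|\,\Pp(T_\ast\ge s\mid Y_\ast,G)\bigr]\,ds=\E\bigl[T_\ast|G|\bigr]\le\E|G| .
\]
As $G\ne0$ almost surely, \eqref{eq:survival} is an equality for almost every $s$. Thus $T_\ast$ is exponential and independent of $(Y_\ast,G)$.

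Put $\mu=\E\varphi(G,TG)$. By symmetry and \eqref{eq:aligned},
\[
\E Y=\E F_1(\theta)\to\mu,\qquad \E Y^2=\E[YF_1(\theta)]\to\mu\,\E Y_\ast=\mu^2 .
\]
Every subsequence has a further subsequence along which this holds. Hence $Y\to\mu$ in probability.

\emph{Step 3 (most phases).} We show that, for both kinds of observables, $\overline F$ minus its phase average tends to zero in $L^2(\Pp\otimes d\theta)$. By Lemma~\ref{lem:tubes}, $\overline F$ has total variation at most $C$, so its $n$-th Fourier coefficient is at most $C/|n|$ in modulus. It is therefore enough to treat one fixed $n\neq0$. Let $b_i$ be the $n$-th Fourier coefficient of $F_i$. By symmetry, it suffices to prove that $\E[b_1\overline{b_2}]\to0$.

Resample $k$ goals as in Lemma~\ref{lem:shift}, and apply that lemma to robots $1$ and $2$. It gives
\[
\E\bigl[b_1\overline{b_2}\bigr]=\E\Bigl[e^{jn(A(p_1)-A(p_2))}\,\widetilde b_1\overline{\widetilde b_2}\Bigr]+o(1).
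\]
Let $\psi(z;w,w')$ be the stream function for the single start $w$ and the single goal $w'$. Then $A=\sum_{m\le k}\psi(\cdot\,;\zeta_m,\widetilde\zeta_m)$. Given $\widetilde\omega$, the points $\zeta_1,\dots,\zeta_k$ are independent and uniform. Therefore
\[
\limsup_{N\to\infty}\bigl|\E[b_1\overline{b_2}]\bigr|\le\E\,\kappa(p_1,p_2)^k,\qquad \kappa(z,z'):=\Bigl|\int_Pe^{jn[\psi(z;w,w')-\psi(z';w,w')]}\,dA(w)\Bigr|.
\]
Changing $w'$ multiplies the integrand by a constant of modulus one, so $\kappa$ depends neither on $w'$ nor on $N$. For $z\ne z'$ and $w\to z$, the bracket equals $\arg(z-w)$ plus a convergent term. The integrand is thus not almost everywhere constant, and $\kappa(z,z')<1$. Letting $k\to\infty$ proves the claim.

\emph{Step 4 (all phases).} Fix $\eta\in(0,1)$. Let $\overline F$ be of the first kind, and let $\overline I(\theta)$ be the fraction of robots with $d_{2\pi}(\theta,\Theta_i)\le\eta$. The phase average of $\overline I$ is at most $C\eta$, by Lemma~\ref{lem:tubes}. By Steps~2 and~3, w.h.p. the inequalities
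\[
|\overline F(\theta)-\mu|\le\eta,\qquad \overline I(\theta)\le(C+1)\eta
\]
hold outside a set of phases of measure less than $\eta$. Every admissible $\theta'$ is then within $\eta$ of an admissible $\theta$ satisfying both. The robots not counted by $\overline I(\theta)$ have the same goal at $\theta$ and at $\theta'$. Hence $|\overline F(\theta')-\mu|\le(2C+3)\eta$.

By item~4 of Lemma~\ref{lem:drift}, replacing $V(p_i)$ by $X_i^\ast$ causes an error that tends to zero in probability, uniformly in $\theta'$. This proves item~2 for bounded Lipschitz $\varphi$. A countable family of such functions defines a metric for weak convergence. In this metric, the empirical laws converge in probability to the law of $(G,TG)$, uniformly in the phase. The portmanteau theorem gives item~2 in general.

Finally, apply item~2 to $\varphi(x,y)=\min\{|y|,M\}$ and let $M\to\infty$. For every $\eta>0$, w.h.p. $\inf_\theta\sum_i|X_i(\theta)|\ge(1-\eta)N\lambda\,\E|G|$. Together with item~1 and $\ell_i\ge|X_i|$, this proves item~3.
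\end{proof}

A typical robot therefore travels almost straight, in the direction of its optimal goal, but over a distance multiplied by $T$. The total lengths agree because $\E T=1$. Other statistics separate the two assignments.

\begin{corollary}[Comparison with the optimal assignment]\label{cor:compare}
Under the hypotheses of Theorem~\ref{thm:main}, fix $t,\eta>0$. With high probability, every admissible phase has the following properties.
\begin{enumerate}
\item The fraction of robots with $|X_i(\theta)|>t|X_i^\ast|$ is within $\eta$ of $e^{-t}$.
\item At most $\eta N$ robots satisfy $\sigma_\theta(i)=\sigma^\ast(i)$.
\item $\sum_i|X_i(\theta)|^2\ge(2-\eta)\sum_i|X_i^\ast|^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For items~1 and~2, apply the theorem to the indicators of $\{|y|>t|x|\}$ and $\{y=x\}$. For item~3, apply it to truncations of $|x|^2$ and $|y|^2$. Up to errors that vanish in probability, this gives
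\[
\frac1{N\lambda^2}\sum_i|X_i^\ast|^2\ge1,\qquad \inf_\theta\frac1{N\lambda^2}\sum_i|X_i(\theta)|^2\ge\E T^2=2 .
\]
The mean of the first quantity tends to $1$ by \eqref{eq:AGT}, so that quantity tends to $1$ in probability.
\end{proof}

\begin{remark}[Choice of the phase and of the time law]
The statements cover every rule that selects an admissible phase from the instance, whether by margin, by clearance or by length. No such rule changes the leading term of the length or the limit law. Any time law on $[0,1]$ along the paths has energy $\sum_i\int_0^1|\dot z_i|^2dt\ge\sum_i|X_i(\theta)|^2$. This is asymptotically at least twice the energy of uniform straight-line motion under $\sigma^\ast$.
\end{remark}

\begin{remark}[The reference length]
$L_0$ is the length of the assignment that is optimal for \emph{squared} distances, as in \cite{FPL}. Item~1 of Theorem~\ref{thm:main} does not say that the GRL minimizes the total length. That is the matching problem with exponent one, studied in \cite{AKT,AGGT}.
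\end{remark}

\section{Conclusions}\label{sec:conclusions}

For independent uniform starts and goals in a fixed workspace, and for the exact obstacle potential, the relative excess length of the GRL paths over the reference assignment vanishes as $N\to\infty$, at every admissible phase. The assignment itself does not approach the reference one. It multiplies the optimal displacement of a typical robot by an independent exponential factor.

The results are asymptotic and concern point robots. They give no bound for small $N$, and they do not cover potentials in which the reflection series is truncated. We expect the factor $2$ in Corollary~\ref{cor:compare} to be exact, but this requires a tail estimate for the few very long branches, which we have not proved. The case of different start and goal densities is also not treated here.

\begin{thebibliography}{99}\footnotesize\setlength{\itemsep}{1pt}

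\bibitem{FPL} M.~Frascarelli, L.~Pallottino, A.~Landi, Extending harmonic function methods via root locus for coordinated path generation, arXiv:2610.31625 (2026).

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady, On optimal matchings, Combinatorica 4 (1984) 259--264.

\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi, G.~Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, Phys. Rev. E 90 (2014) 012118.

\bibitem{AST} L.~Ambrosio, F.~Stra, D.~Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173 (2019) 433--477.

\bibitem{AGoT} L.~Ambrosio, M.~Goldman, D.~Trevisan, On the quadratic random matching problem in two-dimensional domains, Electron. J. Probab. 27 (2022); arXiv:2110.14372.

\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto, D.~Trevisan, Exact asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717 (2026).

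\bibitem{AGlT} L.~Ambrosio, F.~Glaudo, D.~Trevisan, On the optimal map in the 2-dimensional random matching problem, Discrete Contin. Dyn. Syst. 39 (2019); arXiv:1903.12153.

\bibitem{NSV} F.~Nazarov, M.~Sodin, A.~Volberg, Transportation to random zeroes by the gradient flow, Geom. Funct. Anal. 17 (2007) 887--935.

\bibitem{CPPR} S.~Chatterjee, R.~Peled, Y.~Peres, D.~Romik, Gravitational allocation to Poisson points, Ann. of Math. 172 (2010) 617--671.

\bibitem{HPZ} N.~Holden, Y.~Peres, A.~Zhai, Gravitational allocation for uniform points on the sphere, Ann. Probab. 49 (2021); arXiv:1704.08238.

\bibitem{FN} A.~Fryntov, F.~Nazarov, New estimates for the length of the Erd\H{o}s--Herzog--Piranian lemniscate, in: Linear and Complex Analysis, Amer. Math. Soc. Transl. Ser.~2, vol.~226, 2009.

\bibitem{MT} L.~M.~Milne-Thomson, Theoretical Hydrodynamics, 5th ed., Macmillan, 1968.

\bibitem{Hanin} B.~Hanin, Pairing of zeros and critical points for random polynomials, arXiv:1601.06417 (2016).

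\bibitem{OW} S.~O'Rourke, N.~Williams, On the local pairing behavior of critical points and roots of random polynomials, arXiv:1810.06781 (2018).

\bibitem{LP} G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
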